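\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Corollary}{{\bf Corollary}}
\newtheorem*{keywords}{\bf Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\WLA}{\mathrm{WLA}}
\newcommand{\CWLA}{\mathrm{CWLA}}

\title{A Widely Applicable Laplace Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a regular statistical model, the Laplace approximation expresses the Bayes free energy
by one value of the likelihood and one determinant. In a singular model the posterior
lies along curved and intersecting ridges, and neither the Hessian nor the posterior
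covariance supplies the right determinant.

The widely applicable Bayesian information criterion (WBIC) recovers the $\log n$ term of
the free energy, where $n$ is the sample size. However, it requires a simulation at a
special temperature, its error grows with $n$ in general, and its justification needs
a fixed true distribution that satisfies a variance condition.

In this paper we construct a matrix with which the Laplace approximation holds in
singular models. It is obtained in closed form by polynomial interpolation through draws
from the ordinary posterior. We prove that, for every analytic likelihood of polynomial
growth, a number of draws polynomial in $\log n$ gives the free energy with error
$O(\log\log n)$, and that one counting correction makes the error tend to zero. The
likelihood is evaluated only once. The bounds hold for each data set, with no assumption
on the true distribution. If the Kullback-Leibler distance is locally comparable with a
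polynomial, then under the usual assumptions a number of draws independent of $n$ gives
the $\log n$ term with bounded error. In general a power of $\log n$ is necessary.
\end{abstract}

\begin{keywords}
Bayes marginal likelihood, singular model, Laplace approximation, polynomial interpolation
\end{keywords}

\section{Introduction}

In a regular statistical model, different parameters give different distributions and
the Fisher information matrix is invertible. Neural networks, mixtures, reduced rank
regressions, and most other models with hidden structure lack these properties, and they
are called singular. Their posterior distributions need not approach normal
distributions, however large the sample is.

Let $p(x|w)$ be a model with a parameter $w\in W\subset\RR^{d}$, let $\varphi(w)$ be a
prior density, and let $X_{1},\dots,X_{n}$ be data. The empirical loss and the Bayes free
energy are
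\begin{equation}\label{eq:F}
L_{n}(w)=-\frac1n\sum_{i=1}^{n}\log p(X_{i}|w),\qquad
\FF=-\log\int_{W}e^{-nL_{n}(w)}\varphi(w)\,dw .
\end{equation}
Bayesian comparison of models is comparison of their free energies. For a regular model
with the maximum likelihood estimator $\hat w$, the Laplace approximation gives
\begin{equation}\label{eq:Laplace}
\FF= nL_{n}(\hat w)-\log\varphi(\hat w)+\frac12\log\det\nabla^{2}(nL_{n})(\hat w)+O_{p}(1),
\end{equation}
from which BIC follows \citep{Schwarz}. For a singular model eq.(\ref{eq:Laplace}) fails.
Instead, \citet{W2009,W2010} proved that
\begin{equation}\label{eq:SLT}
\FF=nL_{n}(w_{0})+\lambda\log n-(m-1)\log\log n+O_{p}(1),
\end{equation}
where $w_{0}$ is an optimal parameter, $\lambda$ is the real log canonical threshold
(RLCT), and $m$ is its multiplicity. These quantities depend on the unknown true
distribution.

To estimate $\FF$ from data, \citet{WBIC} introduced WBIC, the posterior mean of
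$nL_{n}(w)$ at the inverse temperature $1/\log n$, and proved
$\mathrm{WBIC}=\FF+O_{p}(\sqrt{\log n})$. The singular BIC of \citet{DP} has a bounded
error, but needs the theoretical RLCTs. Later work has refined estimators based on
tempered posteriors \citep{Imai,LS,Lau,Cai}. These criteria rest on eq.(\ref{eq:SLT}),
which concerns a fixed true distribution with relatively finite variance. They do not
determine the constant term of $\FF$, and hence they do not determine a Bayes factor.

An older line of research asks for $\FF$ from the draws of the ordinary posterior, which
a Bayesian analysis produces in any case
\citep{NR,GD,Chib,LR,DKRW,THAMES}. Several such estimators are consistent when $n$ is
fixed and the number of draws increases. To our knowledge, the guarantees that remain
useful for large $n$ rely on an approximately normal posterior.

In this paper we solve this problem for singular models. Take independent posterior
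draws $v_{0},v_{1},\dots,v_{r}$, where $r$ is the dimension of the space of polynomials of
degree at most $N$. Let $\ell_{1},\dots,\ell_{r}$ be the Lagrange interpolation polynomials
of $v_{1},\dots,v_{r}$. We define the widely applicable Laplace approximation (WLA) by
\begin{align}
\WLA&=nL_{n}(v_{0})-\log\varphi(v_{0})+\frac12\log\det G,\label{eq:WLA}\\
G&=\sum_{i=1}^{r}\frac{\nabla\ell_{i}(v_{0})\,\nabla\ell_{i}(v_{0})^{T}}{\ell_{i}(v_{0})^{2}}.
\label{eq:G}
\end{align}
The $d\times d$ matrix $G$ depends only on the positions of the draws. We also define a
corrected value CWLA, by counting how many further draws are close to $v_{0}$ in the
coordinates $\ell_{i}$. No tempering, optimization, numerical integration, or resolution
of singularities is needed to compute either value.

We prove three theorems. Firstly, Theorem \ref{thm:main} gives finite sample bounds that
hold for every data set. They imply that, with a number of draws polynomial in $\log n$,
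\[
\WLA=\FF+O_{p}(\log\log n),\qquad \CWLA=\FF+o_{p}(1).
\]
The true distribution may be unrealizable, may violate the variance condition, and may
change with $n$. Secondly, Theorem \ref{thm:bounded} shows that, for a class that contains
the usual algebraic models, a number of draws independent of $n$ gives
\[
\WLA=nL_{n}(w_{0})+\lambda\log n+O(1)
\]
with any prescribed probability less than one. Lastly, Theorem \ref{thm:lower} shows
that, in the generality of Theorem \ref{thm:main}, every estimator based on the draws
needs a power of $\log n$ whose exponent grows with $d$.

The paper has eight sections. Section 2 defines the estimators. Section 3 gives the
conditions and four lemmas. The main results are stated in Section 4 and proved in
Section 5. Section 6 describes the calculation, and Sections 7 and 8 contain the
discussion and the conclusion.

\begin{table}[tb]
\begin{center}
\begin{tabular}{|c|c|c|}
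\hline
Symbol & Meaning & Place\\
\hline
$\FF$ & Bayes free energy & eq.(\ref{eq:F})\\
$H(w)$, $\rho(w)$ & $nL_{n}(w)$, posterior density & eq.(\ref{eq:cand})\\
\hline
$\ell_{i}$, $\Theta$ & Lagrange polynomials and coordinates & eq.(\ref{eq:Theta})\\
$G$ & interpolation matrix & eq.(\ref{eq:G})\\
WLA, CWLA & estimators of $\FF$ & eqs.(\ref{eq:WLA}), (\ref{eq:CWLA})\\
\hline
$M$ & bound on the oscillation of $H$ & Condition (3)\\
$\lambda$, $m$ & RLCT and multiplicity & eq.(\ref{eq:Z})\\
\hline
\end{tabular}
\end{center}
\caption{Symbols}
\label{table:sym}
\end{table}

\section{Statistical Models and Notations}

The main symbols are listed in Table \ref{table:sym}. Put $H(w)=nL_{n}(w)$. The posterior
density is $\rho(w)=e^{\FF-H(w)}\varphi(w)$. Hence, wherever $\varphi(w)>0$,
\begin{equation}\label{eq:cand}
\FF=H(w)-\log\varphi(w)+\log\rho(w).
\end{equation}
As in \citet{Chib}, it is enough to estimate $\rho$ at one point. By {\it draws} we always
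mean random points that, given the data, are independent with the density $\rho$.

Let $\Pi_{N}$ be the space of real polynomials of degree at most $N$ in $d$ variables, and
let $r=\dim\Pi_{N}=\binom{N+d}{d}$, where $N\ge1$. Let $v_{0},\dots,v_{r}$ be draws. Almost
surely, no nonzero member of $\Pi_{N}$ vanishes at $r$ of them. Therefore there are unique
$\ell_{1},\dots,\ell_{r}\in\Pi_{N}$ with $\ell_{i}(v_{j})=\delta_{ij}$ for $1\le i,j\le r$,
and $\ell_{i}(v_{0})\ne0$. We put
\begin{equation}\label{eq:Theta}
\Theta(w)=\Bigl(\frac{\ell_{i}(w)}{\ell_{i}(v_{0})}-1\Bigr)_{i=1}^{r}\in\RR^{r}.
\end{equation}
Then $G=D\Theta(v_{0})^{T}D\Theta(v_{0})$, where $D$ denotes the Jacobian matrix. It is
positive definite, because each coordinate $w_{j}$ is a linear combination of the
$\ell_{i}$.

\vskip3mm\noindent
{\bf Definition.} (1) Let $\delta>0$, take $S$ further draws, and let $\hat p$ be the
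fraction of them that satisfy $|\Theta(w)|\le\delta$. The corrected approximation is
\begin{equation}\label{eq:CWLA}
\CWLA=\WLA+\log\frac{\hat p}{\omega_{d}\,\delta^{d}},
\end{equation}
where $\omega_{d}$ is the volume of the unit ball of $\RR^{d}$.\\
(2) We call $(v_{1},\dots,v_{r})$ a batch. For $B$ independent batches and one common draw
$v_{0}$, let $G_{B}$ be the sum of the $B$ matrices in eq.(\ref{eq:G}). We define
$\WLA_{B}$ by eq.(\ref{eq:WLA}) with $G_{B}$ in place of $G$.

\vskip3mm
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and
$\DD(a)=\{s\in\CC^{d};\|s\|<a\}$. The relation $f\asymp g$ means that each of $f$ and $g$
is at most a constant times the other. For nonzero polynomials $Q_{1},\dots,Q_{d}$, put
\[
J[Q_{1},\dots,Q_{d}](w)=\Bigl|\det\Bigl(\frac{\partial_{j}Q_{i}(w)}{Q_{i}(w)}\Bigr)\Bigr|.
\]

\section{Singular Posteriors and Interpolation}

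This section introduces the conditions and the lemmas on which the theory is based.

\vskip3mm\noindent
{\bf Basic Conditions.}\\
(1) $W=\{w\in\RR^{d};b_{1}(w)\ge0,\dots,b_{l}(w)\ge0\}$ is compact and convex with nonempty
interior, where the $b_{j}$ are nonzero polynomials.\\
(2) $\varphi=\varphi_{0}\prod_{j}b_{j}^{\alpha_{j}}$, where $\alpha_{j}\ge0$ and
$\varphi_{0}$ is positive and Lipschitz on $W$.\\
(3) An open set $\Omega\subset\CC^{d}$ containing $W$ is fixed. The function $H$ extends
holomorphically to $\Omega$, and $|H(w)-H(w')|\le M$ for $w,w'\in\Omega$, where $M\ge3$.

\vskip3mm\noindent
{\bf Remark.} These conditions do not mention a true distribution, and the data need not
be independent. If $\log p(x|w)$ is holomorphic on $\Omega$ and
\begin{equation}\label{eq:envelope}
\sup_{i}\;\EE\Bigl[\sup_{w,w'\in\Omega}|\log p(X_{i}|w)-\log p(X_{i}|w')|\Bigr]<\infty,
\end{equation}
then Condition (3) holds with $M=O_{p}(n)$.

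\vskip3mm
Unless stated otherwise, $C$ denotes a positive constant that depends only on
$(W,\varphi,\Omega)$ and may change from line to line. Constant factors are absorbed into
powers $A^{C}$ when $A\ge2$. We use the following classical facts.

\begin{itemize}
\item {\it Remez inequality} \citep{BG}. If $Q\in\Pi_{e}$ is nonzero, $e\ge1$, and $s>0$,
then the set $\{w\in W;|Q(w)|\le s^{e}\max_{W}|Q|\}$ has volume at most
$4ds\,\mathrm{vol}(W)$.
\item {\it Bernstein-Walsh theorem} \citep{Siciak}. There is $\theta<1$, depending only on
$W$ and $\Omega$, such that every holomorphic $f$ with $|f|\le1$ on $\Omega$ is uniformly
within $C\theta^{e}$ on $W$ of a polynomial of degree at most $e$.
\item {\it B\'ezout inequality}. The number of isolated complex solutions of a square
polynomial system is at most the product of the degrees.
\item {\it Thom's lemma} \citep{BCR}. For a real polynomial $q$ of one variable, the set on
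which $q',q'',\dots$ have prescribed signs is connected or empty.
\item {\it Inverse function theorem}. Let $A\ge2$, and let $h:\DD(1/A)\to\DD(1)$ be
holomorphic with $h(0)=0$ and $|\det Dh(0)|\ge1/A$. Then $h$ has a holomorphic right inverse
on $\DD(A^{-C})$ with $\|h^{-1}(\tau)\|\le A^{C}\|\tau\|$, where $C$ depends only on $d$. It
is real at real points if $h$ is. This follows from the Cauchy estimates and the
contraction principle.
\end{itemize}

The first lemma shows that logarithmic Jacobians of polynomials are rarely much larger
than the posterior density.

\begin{Lemma}\label{lem:upper}
Assume the Basic Conditions. Let $v$ be a draw, $e\ge1$, and $0<\eta\le1/2$.\\
(1) $\rho(w)\le M^{C}\exp(-H(w)+\min_{W}H)$ on $W$.\\
(2) For each nonzero $Q\in\Pi_{e}$, there is an interval of length at most
$Ce\log(M/\eta)$ that contains $\log|Q(v)|$ with probability at least $1-\eta$.\\
(3) For nonzero $Q_{1},\dots,Q_{d}\in\Pi_{e}$, with probability at least $1-\eta$,
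\[
J[Q_{1},\dots,Q_{d}](v)\le(e\,\eta^{-1}\log M)^{C}\rho(v).
\]
\end{Lemma}

The next two lemmas provide local coordinates in which given polynomials are nearly
constant. The size of the coordinate neighborhood is bounded below in terms of the
degrees, independently of the coefficients.

\begin{Lemma}\label{lem:valency}
Let $f$ be holomorphic and without zeros on $\{z\in\CC;|z|<a\}$. If $f$ takes each value at
no more than $p$ points, then $|f'(0)/f(0)|\le C_{0}p/a$, where $C_{0}$ is an absolute
constant.
\end{Lemma}

\begin{Lemma}[Polynomial Coordinates]\label{lem:box}
Let $\Delta\ge2$, and let $\cP$ be a set of at most $\Delta$ nonzero real polynomials of
degree at most $\Delta$. There exist $\Lambda\le\Delta^{C}$, where $C$ depends only on $d$,
and a set $\cQ\supset\cP\cup\{w_{1},\dots,w_{d}\}$ of at most $\Lambda$ nonzero real
polynomials of degree at most $\Lambda$, with the following property. If no member of $\cQ$
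vanishes at $v\in\RR^{d}$, then there are $Q_{1},\dots,Q_{d}\in\cQ$ such that the map
\[
t(w)=\bigl(Q_{j}(w)/Q_{j}(v)-1\bigr)_{j=1}^{d}
\]
satisfies (1), (2), and (3).\\
(1) $Q_{j}$ depends only on $w_{1},\dots,w_{j}$ and has positive degree in $w_{j}$. All its
nonzero derivatives $\partial_{j}^{i}Q_{j}$ belong to $\cQ$.\\
(2) There is a holomorphic map $\psi:\DD(1/\Lambda)\to\CC^{d}$, real at real points, such
that $\psi(0)=v$, $t(\psi(s))=s$, and
\begin{equation}\label{eq:box}
\bigl|Q(\psi(s))/Q(v)-1\bigr|\le\Lambda\|s\|/2\qquad(Q\in\cQ).
\end{equation}
(3) The map $t$ is injective on the set of real points at which every member of $\cQ$ has
the same sign as at $v$.
\end{Lemma}

The polynomials of Lemma \ref{lem:box} depend on the likelihood, and the estimator does not
know them. The last lemma shows that interpolation finds them automatically.

\vskip3mm\noindent
{\bf Definition.} A polynomial $Q$ with $Q(v_{0})\ne0$ is {\it captured} by the batch if
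there are $a,a'\in\RR^{r}$ with $|a|,|a'|\le2\sqrt r$ such that, for all $w$,
\[
Q(w)\,(1+a\cdot\Theta(w))=Q(v_{0})\,(1+a'\cdot\Theta(w)).
\]
If $Q$ is captured, then this identity and its derivative at $v_{0}$ give
\begin{align}
|Q(w)/Q(v_{0})-1|&\le8\sqrt r\,|\Theta(w)|&&\mbox{if }|\Theta(w)|\le1/(4\sqrt r),
\label{eq:cap1}\\
|\xi\cdot\nabla Q(v_{0})/Q(v_{0})|&\le4\sqrt r\,(\xi^{T}G\xi)^{1/2}&&\mbox{for }\xi\in\RR^{d}.
\label{eq:cap2}
\end{align}

\begin{Lemma}[Random Interpolation]\label{lem:capture}
Let $v_{0}$ and the batches be drawn independently from an arbitrary density on $\RR^{d}$.
Let $Q\in\Pi_{e}$ be nonzero, where $e\le N$.\\
(1) For every interval $I$ of length $L$,
\[
\PP\bigl(\log|Q(v_{0})|\in I\mbox{ and $Q$ is not captured}\bigr)\le(2L+1)(de+1)/N .
\]
(2) The probability that none of $B$ batches captures $Q$ is at most
$2B^{-1/(2r)}+\exp(-\sqrt B)$.
\end{Lemma}

These four lemmas are proved in Section 5. For the second theorem we return to the setting
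of singular learning theory. The data are independent with a fixed true distribution,
$w_{0}$ minimizes $\EE[L_{n}(w)]$ on $W$, $K_{n}(w)=L_{n}(w)-L_{n}(w_{0})$, and
$K(w)=\EE[K_{n}(w)]$.

\vskip3mm\noindent
{\bf Asymptotic Conditions.}\\
(4) There are random variables $\xi_{n}=O_{p}(1)$ such that
$|K_{n}(w)-K(w)|\le\xi_{n}\sqrt{K(w)/n}$ for all $w\in W$.\\
(5) Each point of $W$ has a neighborhood in $W$ on which $K\asymp K_{0}$ for some nonzero
polynomial $K_{0}$.

\vskip3mm\noindent
The RLCT and its multiplicity are then characterized by
\begin{equation}\label{eq:Z}
Z(n)\equiv\int_{W}e^{-nK(w)}\varphi(w)\,dw\asymp n^{-\lambda}(\log n)^{m-1}.
\end{equation}

\noindent
{\bf Remark.} Condition (4) follows from the Fundamental Conditions of \citet{WBIC}, by the
standard representation and the tightness of the empirical processes used there
\citep[Chapters 5 and 6]{W2009}. Condition (5) holds in realizable reduced rank regressions
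and deep linear networks, where $K$ is a polynomial. It holds in realizable discrete or
normal models whose cell probabilities, or means and covariances, are polynomial in $w$ and
nondegenerate on $W$. Examples are binomial mixtures, discrete Bayesian networks, and factor
analysis. Replacing $K$ by a polynomial is also the usual first step in calculating the
RLCTs of other models \citep{AN,Lin}.

\section{Main Results}

In the first theorem the data are fixed, and probability refers to the draws only.

\begin{Theorem}[Main Theorem]\label{thm:main}
Assume the Basic Conditions. There is a constant $c\ge1$, depending only on
$(W,\varphi,\Omega)$, with the following property. Let $0<\epsilon\le1/2$ and
\[
N\ge(\epsilon^{-1}\log M)^{c},\qquad 0<\delta\le N^{-c},\qquad S\ge N^{c}\delta^{-d}.
\]
Then, with probability at least $1-\epsilon$,
\[
|\WLA-\FF|\le c\log N\qquad\mbox{and}\qquad|\CWLA-\FF|\le\epsilon .
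\]
\end{Theorem}

The model, the data, and the singularities enter this theorem only through $\log M$.

\begin{Corollary}\label{cor:main}
Assume that the Basic Conditions hold with $M\le n^{a}$ with probability tending to one, for
some constant $a$. Then $N$, $\delta$, and $S$ can be chosen, depending only on $n$ and
$(W,\varphi,\Omega)$, so that the total number of draws is at most $(\log n)^{C}$ for large
$n$ and, with probability tending to one,
\[
|\WLA-\FF|\le C\log\log n,\qquad|\CWLA-\FF|\le1/\log n .
\]
The convergence is uniform over every family of true distributions on which
eq.(\ref{eq:envelope}) holds with a common bound.
\end{Corollary}

In the second theorem, probability refers to both the data and the draws. The number of
draws, $Br+1$, does not depend on $n$.

\begin{Theorem}[Bounded Number of Draws]\label{thm:bounded}
Assume Conditions (1), (2), (4), and (5). There is $N_{0}$ with the following property. For
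every $N\ge N_{0}$, every $\epsilon>0$, and every sufficiently large $B$, there is a constant
$A$ such that
\[
\limsup_{n\to\infty}\;\PP\bigl(|\WLA_{B}-nL_{n}(w_{0})-\lambda\log n|>A\bigr)\le\epsilon .
\]
\end{Theorem}

\begin{Corollary}\label{cor:lambda}
In Theorem \ref{thm:bounded}, $A$ can be chosen so that the estimator
\begin{equation}\label{eq:lambdahat}
\hat\lambda=\frac{\frac12\log\det G_{B}-\log\varphi(v_{0})}{\log n}
\end{equation}
satisfies $\limsup_{n}\PP(|\hat\lambda-\lambda|>A/\log n)\le\epsilon$.
\end{Corollary}

The degree $N_{0}$ may depend on the true distribution. This dependence disappears if the
number of draws is allowed to grow, however slowly.

\begin{Corollary}\label{cor:slow}
Assume the conditions of Corollary \ref{cor:main} and Theorem \ref{thm:bounded}. Let
$N\to\infty$ and $B\to\infty$ so that $r=o(\log B)$ and $B\le\log n$. Then
$\WLA_{B}=\FF+O_{p}(\log\log n)$.
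\end{Corollary}

The last theorem shows that the power of $\log M$ in Theorem \ref{thm:main} cannot be
avoided, even if the likelihood is evaluated at all the draws.

\begin{Theorem}\label{thm:lower}
Let $d\ge2$ and $W=[-1,1]^{d}$, let $\varphi$ be uniform, and let $\Omega$ be bounded. Let $M$
be sufficiently large. Consider any estimator that is a function of at most
$(\log M)^{(d-1)/5}$ draws and of the values of $H$ at these draws. Then there is a function
$H$ satisfying Condition (3) for which the estimator differs from $\FF$ by more than
$(\log M)/11$ with probability at least $1/3$.
\end{Theorem}

\noindent
{\bf Remark.} The space $\Pi_{N}$ is invariant under affine changes of the parameter, so $G$
transforms as a quadratic form. Suppose that the model is regular, $\varphi(w_{0})>0$, and the
posterior law of $\sqrt n(w-\hat w)$ tends to a nondegenerate normal law. Then $G/n$ converges
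in law to a positive definite random matrix, and $\WLA=\mathrm{BIC}+O_{p}(1)$. This holds
already for $N=1$, which uses $d+2$ draws.

\section{Proofs of Main Results}

\subsection{Proof of Lemma \ref{lem:upper}}

(1) By the Cauchy estimates and the convexity of $W$, the function $H$ is $CM$-Lipschitz on
$W$. Let $w_{*}$ minimize $H$ on $W$. The set $w_{*}+(W-w_{*})/M$ is contained in $W$ and has
volume $M^{-d}\mathrm{vol}(W)$, and $H\le H(w_{*})+C$ on it. By the Remez inequality, all the
$b_{j}$ are at least $M^{-C}$ on half of this set. Hence
$e^{-\FF}\ge M^{-C}e^{-H(w_{*})}$. Since $\varphi$ is bounded, (1) follows.

(2) By (1), $\rho\le M^{C}$. The Remez inequality with $s=\eta M^{-C}$ shows that
$s^{e}\le|Q(v)|/\max_{W}|Q|\le1$ with probability at least $1-\eta$.

(3) By (2), there are intervals $I_{i}$ of length at most $Ce\log(M/\eta)$ such that
\[
E=\{w\in W;\ \log|Q_{i}(w)|\in I_{i}\mbox{ for all }i\}
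\]
has posterior probability at least $1-\eta/2$. The function $J=J[Q_{1},\dots,Q_{d}]$ is the
absolute Jacobian determinant of $w\mapsto(\log|Q_{i}(w)|)_{i}$. By the B\'ezout inequality,
each value of this map has at most $(2e)^{d}$ preimages at which $J\neq0$. The area formula
gives $\int_{E}J\,dw\le(2e)^{d}\prod_{i}|I_{i}|$. For $A>0$,
\[
\PP\bigl(v\in E,\ J(v)>A\rho(v)\bigr)=\int_{E\cap\{J>A\rho\}}\rho\,dw\le\frac1A\int_{E}J\,dw .
\]
The right hand side is at most $\eta/2$ for $A=(e\,\eta^{-1}\log M)^{C}$. (Q.E.D.)

\subsection{Proof of Lemma \ref{lem:valency}}

By Bloch's theorem, the image of a holomorphic branch of $\log f$ contains a disc of radius
$c_{0}a|f'(0)/f(0)|$, where $c_{0}>0$ is an absolute constant. If this radius exceeded $\pi p$,
the disc would contain $p+1$ points that differ by multiples of $2\pi i$. Then $f$ would take
one value at $p+1$ points. (Q.E.D.)

\subsection{Proof of Lemma \ref{lem:box}}

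We first note that (3) follows from (1). Let $w$ and $w'$ have the prescribed signs and
$t(w)=t(w')$. Suppose that their first $j-1$ coordinates agree, and put
$q(y)=Q_{j}(w_{1},\dots,w_{j-1},y)$. By Thom's lemma, $q'$ has a constant nonzero sign between
$w_{j}$ and $w_{j}'$. Since $q(w_{j})=q(w_{j}')$, we obtain $w_{j}=w_{j}'$. Also, by the Schwarz
lemma, it is enough to prove eq.(\ref{eq:box}) with the bound $1/2$.

We use induction on $d$. For $d=0$ there is nothing to prove. Write $w=(x,y)$ with $y=w_{d}$. In
this proof $C$ depends only on $d$.

{\it The family $\cQ$.} Let $\cP_{1}$ consist of the members of $\cP\cup\{y\}$ and all their
nonzero derivatives in $y$. Let $R(x,y)$ be the squarefree part of the product of the members of
$\cP_{1}$. The resultant $\mathrm{Res}_{y}(R,\partial_{y}R)$ is a nonzero polynomial of $x$. Let
$\cP'$ consist of this resultant and the members of $\cP_{1}$ that do not contain $y$. Up to
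constant factors, $\cP'$ contains the leading coefficient in $y$ of every member of $\cP_{1}$. The
numbers and degrees of all these polynomials are at most $\Delta^{C}$. The induction hypothesis
applied to $\cP'$ gives $\cQ'$ and $\Lambda'\le\Delta^{C}$. We put $\cQ=\cQ'\cup\cP_{1}$.

Fix $v=(x_{0},y_{0})$ as in the lemma. Let $Q_{1},\dots,Q_{d-1}$, $t'$, and $\psi'$ be given by the
induction hypothesis at $x_{0}$.

{\it Motion of the roots.} The resultant does not vanish at $\psi'(s')$ for $\|s'\|<1/\Lambda'$.
Hence the roots of $R(\psi'(s'),\cdot)$ are holomorphic functions $y_{1}(s'),y_{2}(s'),\dots$ on this
polydisc, and no two of them meet.

Fix $i\ne j$ and a vector $\zeta\in\CC^{d-1}$ with $\|\zeta\|=1$. The function
$f(\sigma)=(y_{i}-y_{j})(\sigma\zeta)$ has no zeros on $|\sigma|<1/\Lambda'$. If it is not constant,
then each solution of $f(\sigma)=a$ gives a solution $(\sigma,x,y,\tilde y)$ of
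\[
t'(x)=\sigma\zeta,\qquad R(x,y)=R(x,\tilde y)=0,\qquad y-\tilde y=a .
\]
This solution is isolated, because $t'$ is locally biholomorphic there and the roots are simple.
There are $d+2$ equations in $d+2$ unknowns, so $f$ takes each value at no more than $\Delta^{C}$
points. We apply Lemma \ref{lem:valency} on discs of radius $1/(2\Lambda')$ and integrate $f'/f$. The
result is
\begin{equation}\label{eq:roots}
\Bigl|\frac{(y_{i}-y_{j})(s')}{(y_{i}-y_{j})(0)}-1\Bigr|\le\Delta^{C}\|s'\|
\qquad(\|s'\|\le\Delta^{-C}).
\end{equation}

Let $y_{1}(0)$ be a root nearest to $y_{0}$, and let $\kappa=|y_{0}-y_{1}(0)|>0$. Put
\[
Y(s',z)=y_{0}+y_{1}(s')-y_{1}(0)+\kappa z .
\]
For each $i$ we have $\kappa\le|y_{0}-y_{i}(0)|$ and $|y_{1}(0)-y_{i}(0)|\le2|y_{0}-y_{i}(0)|$. Hence
eq.(\ref{eq:roots}) gives
\[
\Bigl|\frac{Y(s',z)-y_{i}(s')}{y_{0}-y_{i}(0)}-1\Bigr|\le|z|+\Delta^{C}\|s'\|.
\]
For $Q\in\cP_{1}$, the polynomial $Q(\psi'(s'),y)$ is the product of its leading coefficient and at
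most $\Delta$ factors $y-y_{i}(s')$. The leading coefficient satisfies eq.(\ref{eq:box}) for $\psi'$,
and by continuity the multiplicities do not depend on $s'$. Therefore there is $A\le\Delta^{C}$, with
$A\ge\max(2,\Lambda')$, such that
\begin{equation}\label{eq:half}
\bigl|Q(\psi'(s'),Y(s',z))/Q(v)-1\bigr|\le1/2\qquad(Q\in\cQ,\ (s',z)\in\DD(1/A)).
\end{equation}

{\it The last coordinate.} Let $Q_{d}\in\cP_{1}$ maximize $|\partial_{y}Q(v)/Q(v)|$, and let $\gamma$ be
the maximum. Since $\cP_{1}$ is closed under differentiation,
$|\partial_{y}^{i}Q(v)|\le\gamma^{i}|Q(v)|$ for all $Q\in\cP_{1}$ and all $i$. Some $Q\in\cP_{1}$ vanishes
at $(x_{0},y_{1}(0))$. Its Taylor expansion at $y_{0}$ gives $1\le\exp(\gamma\kappa)-1$. Thus
$\gamma\kappa\ge\log2$, and (1) holds.

The map
\[
h(s',z)=\bigl(s',\ Q_{d}(\psi'(s'),Y(s',z))/Q_{d}(v)-1\bigr)
\]
sends $\DD(1/A)$ into $\DD(1)$, and $|\det Dh(0)|=\gamma\kappa\ge\log2$. By the inverse function theorem,
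it has a right inverse $s\mapsto(s',z(s))$ on $\DD(1/\Lambda)$ for some $\Lambda\le\Delta^{C}$. We take
$\Lambda$ large enough to bound also the size and the degrees of $\cQ$. Put
$\psi(s)=(\psi'(s'),Y(s',z(s)))$. Then $\psi(0)=v$ and $t(\psi(s))=s$, and eq.(\ref{eq:half}) gives the
required bound. As a local inverse of a real polynomial map at a real point, $\psi$ has real Taylor
coefficients. (Q.E.D.)

\subsection{Proof of Lemma \ref{lem:capture}}

Almost surely there is a linear relation
\[
\sum_{i=0}^{r}c_{i}R(v_{i})=0\qquad(R\in\Pi_{N}),
\]
which is unique up to a scalar and has all $c_{i}\ne0$. Taking $R=\ell_{i}$ shows that
$\ell_{i}(v_{0})=-c_{i}/c_{0}$. Hence, if $R\in\Pi_{N}$ and $R(v_{0})\neq0$, the interpolation formula
$R=\sum_{i\ge1}R(v_{i})\ell_{i}$ can be written as
\begin{equation}\label{eq:interp}
\frac{R(w)}{R(v_{0})}=1-\sum_{i=1}^{r}\frac{c_{i}R(v_{i})}{c_{0}R(v_{0})}\,\Theta_{i}(w).
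\end{equation}

(1) Call an index $j\in\{0,\dots,r\}$ good if $Q$ is captured when $v_{j}$ plays the role of $v_{0}$ and
the other points form the batch. Put $k=r-\dim\Pi_{N-e}$. Let $U$ be a set of $k+2$ indices for which the
values $\log|Q(v_{i})|$ lie in one interval of length $\log2$. We claim that $U$ contains a good index.

There are $\dim\Pi_{N-e}-1$ indices outside $U$, so some nonzero $R\in\Pi_{N-e}$ vanishes at all the
corresponding points. It does not vanish at all of $v_{0},\dots,v_{r}$. Let $j$ maximize
$|c_{i}R(v_{i})|$. Then $j\in U$, and for every $i$,
\[
|c_{i}R(v_{i})|\le|c_{j}R(v_{j})|,\qquad|c_{i}R(v_{i})Q(v_{i})|\le2|c_{j}R(v_{j})Q(v_{j})|.
\]
Both $R$ and $RQ$ belong to $\Pi_{N}$. Applying eq.(\ref{eq:interp}) to them, with $j$ in place of $0$,
shows that $j$ is good.

The interval $I$ is covered by at most $2L+1$ intervals of length $\log2$. By the claim, at most
$(2L+1)(k+1)$ indices with $\log|Q(v_{i})|\in I$ fail to be good. The points are exchangeable, so the
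probability in (1) is at most $(2L+1)(k+1)/(r+1)$. Finally, $r\ge N$ and
\[
\frac kr=1-\prod_{i=1}^{d}\Bigl(1-\frac{e}{N+i}\Bigr)\le\frac{de}{N},
\]
which proves (1).

(2) If the index $0$ maximizes $|c_{i}Q(v_{i})|$, then eq.(\ref{eq:interp}) with $R=Q$ shows that $Q$ is
captured, with $a=0$. Let $\sigma>0$. Let $E$ be the set of $v$ for which the conditional probability of
capture by one batch, given $v_{0}=v$, is less than $\sigma$. Put $p=\PP(v_{0}\in E)$. By exchangeability,
\[
\frac{p^{r+1}}{r+1}\le\PP\bigl(v_{0},\dots,v_{r}\in E\mbox{ and the index $0$ is a maximizer}\bigr)\le\sigma p .
\]
Hence $p\le((r+1)\sigma)^{1/r}\le2\sigma^{1/r}$. If $v_{0}\notin E$, all $B$ batches fail with conditional
probability at most $\exp(-B\sigma)$. Take $\sigma=B^{-1/2}$. (Q.E.D.)

\subsection{Preparation for Proof of Theorem \ref{thm:main}}

It is enough to prove the theorem with $C\epsilon$ in place of $\epsilon$ in the conclusions, since we can
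then replace $\epsilon$ by $\epsilon/C$ and enlarge $c$. Put $T=\epsilon^{-1}\log M\ge2$. None of the
constants $C$ below depends on $c$, which is chosen larger than all of them. Note that
$1/\epsilon\le T\le N$ and $r\le N^{C}$.

By the Bernstein-Walsh theorem, there is a real polynomial $P$ of degree at most $CT$ such that
$|H-P|\le\epsilon$ on $W$. Put
\[
Q_{0}=P-\min_{W}P+1 .
\]
We apply Lemma \ref{lem:box} twice. Its application to $\{Q_{0},b_{1},\dots,b_{l}\}$ gives a family $\cQ$ and
a number $\Lambda\le T^{C}$, which do not depend on the draws. Its application to
$\cQ\cup\{\ell_{1},\dots,\ell_{r}\}$ gives a family $\cQ_{*}$ and a number $\Lambda_{*}\le N^{C}$, which depend
on the batch but not on $v_{0}$.

Outside an event of probability at most $4\epsilon$, the following three statements hold.
\begin{itemize}
\item[(a)] $Q_{0}(v_{0})\le CT$.
\item[(b)] Every member of $\cQ$ is captured.
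\item[(c)] $J[Q_{1},\dots,Q_{d}](v_{0})\le N^{C}\rho(v_{0})$ for all $Q_{1},\dots,Q_{d}\in\cQ_{*}$.
\end{itemize}
In fact, (a) fails with probability at most $\epsilon$ by Lemma \ref{lem:upper}(1). For (b), we use
Lemma \ref{lem:upper}(2) with $\eta=\epsilon/\Lambda$ and Lemma \ref{lem:capture}(1). The probability of
failure is at most
\[
\epsilon+\Lambda\cdot C\Lambda\log(M\Lambda/\epsilon)\cdot\frac{d\Lambda+1}{N}\le\epsilon+\frac{T^{C}}{N}\le2\epsilon .
\]
For (c), we condition on the batch and apply Lemma \ref{lem:upper}(3) to each $d$-tuple with
$\eta=\epsilon/\Lambda_{*}^{d}$.

From now on we assume (a), (b), and (c). Almost surely no member of $\cQ_{*}$ vanishes at $v_{0}$. Let
$(t,\psi)$ and $(t_{*},\psi_{*})$ be the two coordinate systems at $v_{0}$ given by Lemma \ref{lem:box}, and put
\[
J=|\det Dt(v_{0})|,\qquad J_{*}=|\det Dt_{*}(v_{0})|.
\]

Let $s\in\DD(1/\Lambda)$ be real. By eq.(\ref{eq:box}), $b_{j}(\psi(s))>0$ for all $j$, so $\psi(s)\in W$. By
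eq.(\ref{eq:box}) and (a), $|P(\psi(s))-P(v_{0})|\le CT\Lambda\|s\|$. The coordinates $w_{j}$, the polynomials
$b_{j}$, and the factors of
\[
\det Dt(w)=\prod_{j=1}^{d}\frac{\partial_{j}Q_{j}(w)}{Q_{j}(v_{0})}
\]
all have relative change at most $\Lambda\|s\|/2$ between $v_{0}$ and $\psi(s)$. Hence the posterior density
in the coordinate $s$ satisfies
\begin{equation}\label{eq:flat}
\Bigl|\log\bigl(\rho(\psi(s))\,|\det D\psi(s)|\bigr)-\log\frac{\rho(v_{0})}{J}\Bigr|\le2\epsilon+CT\Lambda\|s\| .
\end{equation}
Since $\cQ\subset\cQ_{*}$, the same statements hold for $(\psi_{*},J_{*},\Lambda_{*})$.

\subsection{Proof of Theorem \ref{thm:main}}

Firstly, we estimate $\det G$. The map $\psi$ is injective and the posterior has total mass one. Integrating
the density in eq.(\ref{eq:flat}) over real $s$ with $\|s\|\le1/(T\Lambda)$ therefore gives
\[
\rho(v_{0})\le N^{C}J .
\]
By (b) and eq.(\ref{eq:cap2}), $|Dt(v_{0})\xi|^{2}\le16dr\,\xi^{T}G\xi$ for all $\xi$, so that
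\[
J\le N^{C}\sqrt{\det G}.
\]
By the Cauchy-Binet formula, $\det G$ is the sum of $J[\ell_{i_{1}},\dots,\ell_{i_{d}}](v_{0})^{2}$ over
$i_{1}<\dots<i_{d}$. Hence (c) gives
\[
\sqrt{\det G}\le N^{C}\rho(v_{0}).
\]
In the same way, eq.(\ref{eq:flat}) gives $\rho(v_{0})\le N^{C}J_{*}$ and (c) gives
$J_{*}\le N^{C}\rho(v_{0})$. Consequently,
\begin{equation}\label{eq:four}
\mbox{the ratio of any two of }\ \rho(v_{0}),\ J,\ J_{*},\ \sqrt{\det G}\ \mbox{ is at most }N^{C}.
\end{equation}
By eq.(\ref{eq:cand}), $\WLA-\FF=\log(\sqrt{\det G}/\rho(v_{0}))$. This proves the first inequality of the
theorem.

Secondly, we show that the whole set
\[
E=\{w\in W;\ |\Theta(w)|\le\delta\}
\]
lies in the coordinate neighborhood of $\psi_{*}$. The map $h=t\circ\psi_{*}$ is holomorphic on
$\DD(1/\Lambda_{*})$, and its components are bounded by $1/2$ because $\cQ\subset\cQ_{*}$. By
eq.(\ref{eq:four}), $|\det Dh(0)|=J/J_{*}\ge N^{-C}$. Let $w\in E$. By (b) and eq.(\ref{eq:cap1}), every
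member of $\cQ$ has the same sign at $w$ as at $v_{0}$, and $\|t(w)\|\le8\sqrt r\,\delta$. Since
$\delta\le N^{-c}$, the inverse function theorem gives a real $s$ such that
\[
t(\psi_{*}(s))=t(w),\qquad\|s\|\le N^{C}\delta .
\]
The members of $\cQ$ also have the same signs at $\psi_{*}(s)$ as at $v_{0}$. Lemma \ref{lem:box}(3) now shows
that $w=\psi_{*}(s)$.

Thirdly, we compute the posterior probability $p$ of $E$. The components of $\Theta\circ\psi_{*}$ are bounded
by $1/2$ on $\DD(1/\Lambda_{*})$, because $\ell_{i}\in\cQ_{*}$. By the Cauchy estimates,
\[
|\Theta(\psi_{*}(s))-As|\le N^{C}\|s\|^{2}\qquad(\|s\|\le1/(2\Lambda_{*})),
\]
where $A=D\Theta(v_{0})D\psi_{*}(0)$ has norm at most $N^{C}$. By eq.(\ref{eq:four}),
\[
\det(A^{T}A)=\det G/J_{*}^{2}\ge N^{-C},
\]
so the smallest singular value of $A$ is at least $N^{-C}$. Together with the second step, this shows that
$E$ lies between the images under $\psi_{*}$ of the two real ellipsoids
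\[
\{|As|\le\delta(1-N^{C}\delta)\}\quad\mbox{and}\quad\{|As|\le\delta(1+N^{C}\delta)\}.
\]
On both of them $\|s\|\le N^{C}\delta$. For large $c$, each quantity $N^{C}\delta$ that occurs here or in
eq.(\ref{eq:flat}) is at most $1/N\le\epsilon$. Therefore
\begin{equation}\label{eq:p}
p=\frac{\rho(v_{0})}{J_{*}}\cdot\frac{\omega_{d}\delta^{d}}{\sqrt{\det(A^{T}A)}}\,\exp(O(\epsilon))
=\frac{\rho(v_{0})\,\omega_{d}\delta^{d}}{\sqrt{\det G}}\,\exp(O(\epsilon)).
\end{equation}

Lastly, eq.(\ref{eq:four}) and eq.(\ref{eq:p}) give $Sp\ge N^{c-C}\ge\epsilon^{-3}$. Given
$v_{0},\dots,v_{r}$, the count $S\hat p$ is binomial with parameters $(S,p)$. By Chebyshev's inequality,
$|\hat p/p-1|\le\epsilon$ with probability at least $1-\epsilon$. On this event, eq.(\ref{eq:p}) gives
\[
\CWLA-\FF=\log\frac{\hat p\,\sqrt{\det G}}{\rho(v_{0})\,\omega_{d}\delta^{d}}=O(\epsilon).
\]
This is the second inequality. (Q.E.D.)

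\subsection{Proof of Corollary \ref{cor:main}}

Take $\epsilon=1/\log n$, $N=\lceil(\log n)^{3c}\rceil$, $\delta=N^{-c}$, and $S=\lceil N^{c(d+1)}\rceil$. If
$M\le n^{a}$ and $\log n\ge\max(a,2)$, then Theorem \ref{thm:main} applies. Under a common bound in
eq.(\ref{eq:envelope}), Markov's inequality shows that Condition (3) holds with $M=n^{2}$ outside an event
whose probability is uniformly $O(1/n)$. (Q.E.D.)

\subsection{Proof of Theorem \ref{thm:bounded} and Corollary \ref{cor:lambda}}

In this subsection, constants may also depend on $K$. Those in the last step may depend on $N$.

{\it Local coordinates.} Fix a point of $W$ and a polynomial $K_{0}$ as in Condition (5). The theorem of
\citet{Hironaka} over $\RR$ gives a proper birational morphism $g$ from a smooth algebraic variety to affine
space with the following property. Near each real point there are coordinates $u_{1},\dots,u_{d}$, given by
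regular functions, in which $K_{0}\circ g$, the $b_{j}\circ g$, and $\det Dg$ are monomials times nonvanishing
functions. Since $g$ is birational, each $u_{j}$ is a quotient of two real polynomials of $w$. After rescaling
the coordinates, $g(u)$ is holomorphic and semialgebraic on $\DD(3)$.

Each open orthant of the real cube is mapped either into $W$ or into its complement. By properness and
compactness, after changes of signs, $W$ is covered up to a null set by finitely many subsets $g((0,1]^{d})$,
which we call charts. In each chart,
\[
K(g(u))\asymp u^{k},\qquad\varphi(g(u))\,|\det Dg(u)|\asymp u^{h},
\]
where $k$ and $h$ are vectors of nonnegative exponents. Let $\cP_{0}$ be the finite set of numerators and
denominators of all the $u_{j}$, and let $N_{0}$ be their largest degree.

For $\gamma\in(0,\infty)^{d}$ and $k\neq0$, we have the standard estimate
\begin{equation}\label{eq:mono}
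\int_{(0,1]^{d}}\exp(-nu^{k})\,u^{\gamma-1}du\asymp n^{-\lambda'}(\log n)^{m'-1},
\end{equation}
where $\lambda'=\min_{j}\gamma_{j}/k_{j}$ and $m'$ is the number of minimizing indices. It holds because, under
the normalized measure $u^{\gamma-1}du$, the variable $-\log u^{k}$ is a sum of independent exponential
variables with rates $\gamma_{j}/k_{j}$. For $k=0$ the integral is exponentially small. Taking $\gamma=h+1$
gives eq.(\ref{eq:Z}). Here $\lambda$ is the least $\lambda'$ among the charts, and $m$ is the largest $m'$ among
the charts that attain it.

{\it Position of a draw.} Condition (4) implies
\begin{equation}\label{eq:sandwich}
nK/2-\xi_{n}^{2}/2\le nK_{n}\le3nK/2+\xi_{n}^{2}/2 .
\end{equation}
Hence $\rho\le\exp(\xi_{n}^{2}-nK/2)\,\varphi/Z(3n/2)$. In each chart the posterior is therefore at most
$C\exp(\xi_{n}^{2})$ times the measure
\[
\mu_{n}(du)=n^{\lambda}(\log n)^{1-m}\exp(-c_{1}nu^{k})\,u^{h}du
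\]
for some $c_{1}>0$. For every $c_{1}>0$, the total mass of $\mu_{n}$ and the integral of $nu^{k}$ are bounded in
$n$. By eq.(\ref{eq:mono}) with $\gamma=(1\pm\frac12)(h+1)$, the integrals of $(n^{\lambda}u^{h+1})^{\pm1/2}$ are
also bounded.

Let $u$ be the coordinate of $v_{0}$ in the first chart that contains it. By Markov's inequality,
$nu^{k}=O_{p}(1)$ and $\log(n^{\lambda}u^{h+1})=O_{p}(1)$. Let $U$ be the Jacobian matrix of
$(\log u_{1},\dots,\log u_{d})$ with respect to $w$ at $v_{0}$. Then $\varphi(v_{0})/|\det U|\asymp u^{h+1}$.
Together with eq.(\ref{eq:sandwich}), we obtain
\begin{equation}\label{eq:draw}
nL_{n}(v_{0})=nL_{n}(w_{0})+O_{p}(1),\qquad\log\frac{|\det U|}{\varphi(v_{0})}=\lambda\log n+O_{p}(1).
\end{equation}
It remains to compare $G_{B}$ with $U^{T}U$.

{\it Lower bound.} We apply Lemma \ref{lem:capture}(2) conditionally on the data. Outside an event of
probability at most
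\begin{equation}\label{eq:fail}
\#\cP_{0}\cdot\bigl(2B^{-1/(2r)}+\exp(-\sqrt B)\bigr),
\end{equation}
every member of $\cP_{0}$ is captured by some batch. Then eq.(\ref{eq:cap2}) gives
\begin{equation}\label{eq:UG}
U^{T}U\le64dr\,G_{B}.
\end{equation}
For large $B$, the probability in eq.(\ref{eq:fail}) is at most $\epsilon/2$.

{\it Upper bound.} Fix a chart, an index $j$, and a nonzero $\ell\in\Pi_{N}$. Regard $\ell(g(u))$ as a function
$f$ of the complex variable $u_{j}$, with the other coordinates fixed. For almost all values of those
coordinates, $f$ is not identically zero. The level sets of all these functions form a semialgebraic family,
and a discrete member of such a family has a bounded number of points \citep{BCR}. Hence there is $p$,
independent of $\ell$ and of the other coordinates, such that $f$ is constant or takes each value at no more
than $p$ points.

Let $0<\theta\le1$, and let $[\sigma,2\sigma]\subset(0,1]$ be a dyadic interval. The points of this interval
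within distance $\theta\sigma$ of a zero of $f$ have total length at most $2p\theta\sigma$. At all its other
points, Lemma \ref{lem:valency} gives $|u_{j}f'/f|\le2C_{0}p/\theta$. The maximum of the density of $\mu_{n}$ on
the interval is at most a constant times the minimum of the density in which $c_{1}$ is replaced by
$2^{-k_{j}}c_{1}$. We sum over the dyadic intervals and integrate over the other coordinates, and obtain
\[
\mu_{n}\bigl(|u_{j}\partial_{j}\log|\ell(g(u))||>2C_{0}p/\theta\bigr)\le C\theta,
\]
uniformly in $n$ and $\ell$. Given the data, the $Br$ Lagrange polynomials are independent of $v_{0}$. Hence the
derivatives of their logarithms with respect to $\log u$ at $v_{0}$ are $O_{p}(1)$. In other words,
$G_{B}\le O_{p}(1)\,U^{T}U$.

This bound and eq.(\ref{eq:UG}) show that $\frac12\log\det G_{B}-\log|\det U|$ is bounded in probability outside
an event of probability at most $\epsilon/2$. Now eq.(\ref{eq:draw}) proves both the theorem and the corollary.
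(Q.E.D.)

\subsection{Proof of Corollary \ref{cor:slow}}

Condition on the batches, and apply Lemma \ref{lem:upper}(3) to every $d$-tuple of Lagrange polynomials with
$\eta=(Br)^{-d}/\log n$. By the Cauchy-Binet formula, $\WLA_{B}\le\FF+O(\log\log n)$ with probability tending to
one.

Since $r=o(\log B)$, the probability in eq.(\ref{eq:fail}) tends to zero. Hence eq.(\ref{eq:draw}) and
eq.(\ref{eq:UG}) give
\[
\WLA_{B}\ge nL_{n}(w_{0})+\lambda\log n-\frac d2\log r-O_{p}(1).
\]
By eq.(\ref{eq:Z}) and eq.(\ref{eq:sandwich}), $\FF\le nL_{n}(w_{0})+\lambda\log n+O_{p}(1)$. These three
inequalities prove the corollary. (Q.E.D.)

\subsection{Proof of Theorem \ref{thm:lower}}

Write $w=(x,y)$ with $y=w_{d}$, and let $k=\lfloor c_{2}\log M\rfloor$ for a small constant $c_{2}>0$. Let
$\zeta(x)$ be the centered Gaussian trigonometric polynomial with covariance
\[
\EE[\zeta(x)\zeta(x')]=\prod_{j=1}^{d-1}\cos^{2k}\Bigl(\frac{x_{j}-x_{j}'}{2}\Bigr).
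\]
On $[-1,1]^{d-1}$ this covariance is at most $\exp(-k|x-x'|^{2}/4)$. The frequencies of $\zeta$ are at most $k$ in
each variable, and its coefficients have variances at most one. If $c_{2}$ is small, it follows that
$\sup_{\Omega}|\zeta|\le M^{1/40}$ with probability $1-o(1)$ as $M\to\infty$.

Consider the two random functions
\[
H_{\sigma}(x,y)=\frac{(y-M^{-1/20}\zeta(x))^{2}}{2\sigma^{2}},\qquad\sigma\in\{M^{-1/5},M^{-2/5}\}.
\]
On the above event, both satisfy Condition (3), and their free energies are
$-\log(\sigma\sqrt{\pi/2})+o(1)$. These two values differ by $(\log M)/5+o(1)$.

Let $S\le(\log M)^{(d-1)/5}$ be the number of draws. Up to $o(1)$ in total variation, the observations are
\[
x_{i},\qquad y_{i}=M^{-1/20}\zeta(x_{i})+\sigma z_{i},\qquad H_{\sigma}(x_{i},y_{i})=z_{i}^{2}/2\qquad(1\le i\le S),
\]
where the $x_{i}$ are uniform, the $z_{i}$ are standard normal, and these variables and $\zeta$ are independent.
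The probability that two of the $x_{i}$ are within distance $(\log M)^{-9/20}$ is at most
$CS^{2}(\log M)^{-9(d-1)/20}=o(1)$. Otherwise, the off-diagonal covariances of the $\zeta(x_{i})$ are $o(1/S)$, so
their covariance matrix is at least $I/2$.

Given the $x_{i}$ and $z_{i}$, the vector $(y_{i})$ is then normal with a covariance that does not depend on
$\sigma$ and is at least $M^{-1/10}I/2$. Its means for the two values of $\sigma$ differ by at most
$M^{-1/5}|z|$. The two conditional laws are therefore within $CM^{-3/20}|z|$ in total variation. Thus the two laws
of the observations are within $o(1)$.

Suppose that an estimator had error at most $(\log M)/11$ with probability at least $2/3$ for every $H$. It would
identify $\sigma$ with probability at least $2/3-o(1)$ under both laws, which is impossible for large $M$. (Q.E.D.)

\section{How to Use WLA}

This section describes the calculation. We do not report a numerical experiment.

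\subsection{Comparing Statistical Models}

Let $\mathbf e(w)\in\RR^{r}$ be the vector of monomials of degree at most $N$. From a sample of the ordinary
posterior, set aside one draw $v_{0}$ and form the square matrix
$V=(\mathbf e(v_{1}),\dots,\mathbf e(v_{r}))$. The vector of Lagrange polynomials is $V^{-1}\mathbf e(w)$. Its value
and Jacobian matrix at $v_{0}$ give $G$ and WLA, and its values at the remaining draws give $\hat p$ and CWLA. The
calculation needs $O(r^{3}+Sr^{2})$ arithmetic operations and one ev
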